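# On a Potential Function and the Sample Complexity of Stochastic Search for Generalized Eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study SGHA, the stochastic primal-dual algorithm of Chen, Li, Yang, Haupt and Zhao for the online generalized eigenvalue (GEV) problem. Their main theorem gives its asymptotic sample complexity for commuting matrices, and their proof patches together one ODE limit and two SDE limits. We give a short proof for the iterates themselves, with no differential equation and no weak convergence. It rests on two facts: 1. A bounded potential increases along the mean update; 2. The coordinate along the optimum obeys an exact scalar linear recursion. The samples need only second moments, and the algorithm may start at a saddle point. We also make explicit the initialization and the constants, which the original statement leaves open.

## 1 Introduction

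Canonical correlation analysis, discriminant analysis and several related tasks lead to the GEV problem

$$\min_{X\in\mathbb R^d}\ -X^\top AX\quad\text{subject to}\quad X^\top BX=1,\tag{1}$$

where $A$ is symmetric and $B\succ0$. In the online version, we see only independent unbiased samples $A^{(k)},B^{(k)}$. Chen et al. (2018) take a stochastic gradient step on the Lagrangian of (1) and estimate the multiplier from the KKT conditions. They call the method the stochastic generalized Hebbian algorithm (SGHA), and analyze it in the form

$$X^{(k+1)}=X^{(k)}+\eta\Big(A^{(k)}X^{(k)}-\big(X^{(k)\top}A^{(k)}X^{(k)}\big)B^{(k)}X^{(k)}\Big).\tag{2}$$

Their main theorem (their Section 4.2) concerns commuting $A$ and $B$. In the notation of Section 2 below, it says that for small $\epsilon$ and

$$\eta\asymp\frac{\epsilon\,\mu_{\min}\,\mathsf{gap}}{\phi},\qquad T\asymp\frac{\mu_{\max}/\mu_{\min}}{\mu_1\,\mathsf{gap}}\log\frac1\eta,\tag{3}$$

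the squared error after $T/\eta$ iterations is at most $\epsilon$ with probability at least $5/8$. Their proof derives a diffusion limit near a saddle, an ODE limit for ratios of powers of the coordinates, and another diffusion limit near the optimum. It then joins four time intervals.

We replace these limits by two observations:

- *The mean update is a positive multiple of the gradient of $F=(X^\top AX)\,e^{-X^\top BX}$. Since $F$ is bounded, the total time spent away from equilibria is bounded.*
- *The coordinate along the optimum satisfies a linear recursion whose growth rate is at least $\mu_1\mathsf{gap}$ at every saddle. By the first observation, the rest of the trajectory costs only a constant factor.*

One recursion therefore carries the algorithm past all saddles at once. The only tools are Taylor's formula, compactness, and the inequalities of Markov and Chebyshev.

The original statement does not specify the initial point or what $\asymp$ hides, and both matter. Our initial condition includes the start near a saddle that is treated in the original proof. We obtain (3) with constants that depend only on two eigenvalue ratios. Appendix B shows that the statement is false for unrestricted initial points, and false with absolute constants when these ratios are unrestricted.

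Several ingredients have precedents. For $B=I$, $\log F$ is, up to a factor, the one-vector information criterion of Miao and Hua (1998). Related criteria are known for matrix pairs (Feng et al., 2016), and we claim no novelty for $F$. Leaving an unstable point in two steps, first by noise and then by drift, goes back to Pemantle (1990); see also Brandière and Duflo (1996). Chou and Wang (2020) analyze Oja's rule by solving a stopped linear recursion, as we do. Our contribution is to combine these devices so that the potential controls the random coefficients of the recursion.

**Notations.** We write $e_i$ for the coordinate vectors, $\|\cdot\|$ for the Euclidean or spectral norm, $s\wedge t=\min\{s,t\}$, and $\mathbb E[Z;\mathcal E]=\mathbb E[Z\mathbf 1_{\mathcal E}]$. The expectation given the samples before step $k$ is $\mathbb E_k$. Positive constants $c,C,M$ may depend on the sample distributions and on the point $\bar w$ of Assumption 2, but not on $\eta$, on time indices, or on the parameter $R$ of Appendix A.3. Limits are taken as $\eta\to0$, and $\eta$ is always sufficiently small.

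## 2 Equilibria and the Potential

We work under the conditions of Chen et al. (2018).

**Assumption 1.**

- **(a)** The $A^{(k)}$ and $B^{(k)}$ form two independent i.i.d. sequences with means $A$ and $B\succ0$.
- **(b)** $A=O\,\mathrm{diag}(\lambda_i)\,O^\top$ and $B=O\,\mathrm{diag}(\mu_i)\,O^\top$ for an orthogonal $O$. The ratios $\beta_i=\lambda_i/\mu_i$ satisfy $\beta_1>\beta_2\ge\dots\ge\beta_d$.
- **(c)** $\mathbb E\|A^{(k)}\|^2$ and $\mathbb E\|B^{(k)}\|^2$ are finite.

Let $\mathsf{gap}=\beta_1-\beta_2$, $\mu_{\min}=\min_{i\ne1}\mu_i$ and $\mu_{\max}=\max_{i\ne1}\mu_i$. In the coordinates $W=\mathrm{diag}(\sqrt{\mu_i})\,O^\top X$, the update (2) reads

$$W^{(k+1)}=W^{(k)}+\eta\, g_k(W^{(k)}),$$

where $g_k$ is a random odd cubic map. By independence, its mean $h=\mathbb Eg_k$ is

$$h_i(w)=\mu_i\big(\beta_i-q(w)\big)w_i,\qquad q(w)=\sum_j\beta_jw_j^2.$$

On any bounded set we have

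$$\|g_k(w)\|\le C\,\Gamma_k,\qquad \Gamma_k=(1+\|A^{(k)}\|)(1+\|B^{(k)}\|),\tag{4}$$

and the $\Gamma_k$ are i.i.d. with finite second moment. In particular, $\mathbb E\|g_k(w)\|^2$ and $\sigma^2(w)=\mathrm{Var}\big(g_k(w)_1\big)$ are polynomials in $w$.

The noise parameters of Chen et al. are $G_{j,i}=\mathbb E[g_k(e_i)_j^2]$. Thus $G_{1,i}=\sigma^2(e_i)$ and

$$\phi=\sum_jG_{j,1}=\mathbb E\|g_k(e_1)\|^2.$$

As in (3), we take $\phi>0$. The optima of (1) are $\pm e_1$, so the squared error is $\mathrm{err}(w)=\min_\pm\|w\mp e_1\|^2$. We call $w$ a *saddle* if $h(w)=0$, $q(w)>0$ and $w\neq\pm e_1$.

Define the potential, its drift, and the growth rate of the first coordinate by

$$F(w)=q(w)e^{-\|w\|^2},\qquad D(w)=\langle\nabla F(w),h(w)\rangle,\qquad a(w)=\mu_1\big(\beta_1-q(w)\big).$$

Two rates will appear:

$$\gamma=\mu_1\,\mathsf{gap},\qquad \rho=\min\{2\lambda_1,\ \mu_{\min}\,\mathsf{gap}\}.$$

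**Lemma 1.** *Suppose Assumption 1 holds and $\beta_1>0$. Let $F^*=\beta_1/e$, which is the maximum of $F$. For every sufficiently small $b>0$:*

1. *$D\ge0$, and $D(w)=0$ only if $h(w)=0$.*
2. *The set $L=\{b\le F\le F^*-b\}$ is compact, and there is an $M$ such that $a\ge\frac34\gamma-MD$ on $L$.*
3. *If $F(w)\ge F^*-3b$, then $\mathbb E\,\mathrm{err}\big(w+\eta g_k(w)\big)\le(1-\frac32\rho\eta)\,\mathrm{err}(w)+\frac32\phi\eta^2$.*

Appendix A.1 contains the proof. Part 2 is the key: away from the optima, any shortfall in the growth rate is paid for by an increase of the potential.

## 3 Stochastic Search for the Leading Eigenvector

### 3.1 Convergence Analysis in the Commuting Case

We first specify the initialization.

**Assumption 2.** The initial point $W^{(0)}$ is deterministic. It is either a fixed point $\bar w$ of $\mathbb R^d$, or depends on $\eta$ and tends to $\bar w$. We have $q(\bar w)>0$, and at least one of the following holds:

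- **(i)** $\bar w_1\ne0$;
- **(ii)** $\bar w$ is a saddle and $\sigma^2(\bar w)>0$;
- **(iii)** $\sigma^2>0$ at every saddle.

The condition $q(\bar w)>0$ implies $\beta_1>0$. For $A\succ0$ it says only that $\bar w\neq0$. Case (i) covers generic initial points, and case (iii) then covers all nonzero ones.

Case (ii) with $\bar w=e_i$ is the setting of the original proof. That proof starts near $e_i$, divides by $G_{1,i}$, and treats the $\beta_j$ as positive in its sign arguments for the ODE.

Fix $b$ as in Lemma 1 with $2b<F(\bar w)$, so that $F(W^{(0)})>2b$. Write $D_k=D(W^{(k)})$, and let

$$\Delta_k=F(W^{(k)})-F(W^{(0)})-\eta\sum_{l<k}D_l$$

be the deviation of the potential from its accumulated drift. We use two stopping times:

$$\nu=\min\{k:|\Delta_k|>b\},\qquad \tau=\min\{k:F(W^{(k)})>F^*-b\}.$$

The analysis has three parts:

- **Stability:** $\nu$ is unlikely to occur during the run.
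- **Escape:** the algorithm reaches a neighborhood of the optima, at step $\tau$, within about $\log(1/\eta)/(\gamma\eta)$ steps.
- **Contraction:** between $\tau$ and $\nu$, the mean error decays geometrically to $\eta\phi/\rho$.

**Lemma 2.** *Under Assumptions 1 and 2, $\mathbb P(\nu\le N)\le C\eta^2N$ for every $N$. Moreover, on every sample path and for $j\le k<\nu$,*

$$F(W^{(k)})\ge F(W^{(0)})-b>b,\qquad F(W^{(k)})\ge F(W^{(j)})-2b,\qquad \eta\sum_{l<\nu}D_l\le C.\tag{5}$$

We prove Lemma 2 in Appendix A.2. By (5), the iterates stay in the compact set $K=\{F\ge b\}$ before $\nu$, so no projection or truncation is needed.

**Lemma 3.** *Under Assumptions 1 and 2, let $n=\lceil\log(1/\eta)/(\gamma\eta)\rceil$. Then $\mathbb P(\tau\wedge\nu>n)\to0$.*

We prove Lemma 3 in Appendix A.3. The noise first lifts $|W_1|$ to a large multiple of $\sqrt\eta$. From there, the linear recursion amplifies it exponentially. Together with the contraction in Lemma 1, these two lemmas give the main result.

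**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and fix $\delta\in(0,1)$. Let*

$$\eta=\frac{\delta\rho\,\epsilon}{\phi},\qquad T\ge\Big(\frac1\gamma+\frac1\rho\Big)\log\frac1\eta,\qquad \eta T\to0.$$

*Then*

$$\limsup_{\epsilon\to0}\ \mathbb P\big(\mathrm{err}(W^{(\lfloor T/\eta\rfloor)})>\epsilon\big)\le\delta.$$

*In particular, put $\chi=\max\{1,\ \mu_1/\mu_{\max},\ \mu_{\min}\mathsf{gap}/(2\lambda_1)\}$ and choose*

$$\eta=\frac1{4\chi}\cdot\frac{\epsilon\,\mu_{\min}\,\mathsf{gap}}{\phi},\qquad T=2\chi^2\cdot\frac{\mu_{\max}/\mu_{\min}}{\mu_1\,\mathsf{gap}}\log\frac1\eta.\tag{6}$$

*Then, for all sufficiently small $\epsilon$, $\mathrm{err}(W^{(\lfloor T/\eta\rfloor)})\le\epsilon$ with probability at least $5/8$.*

The proof is in Appendix A.4. The choice (6) is (3), and it gives the sample complexity of Chen et al.:

$$N\asymp\frac{\phi\,\mu_{\max}/\mu_{\min}}{\epsilon\,\mu_1\,\mu_{\min}\,\mathsf{gap}^2}\log\frac{\phi}{\epsilon\,\mu_{\min}\,\mathsf{gap}}.$$

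The constants depend only on $\chi$. We have $\chi=1$ whenever $\beta_2\ge0$ and $\mu_{\min}\le\mu_1\le\mu_{\max}$. If $\beta_2\ge 0$ and $\mu_{\min},\mu_{\max}$ are taken over the whole spectrum of $B$, the same proof gives (6) with $\chi=1$.

Random initial points are covered too. If $A\succ0$, and $W^{(0)}$ has a fixed density and is independent of the samples, then (i) holds almost surely. Conditioning on $W^{(0)}$ and applying Fatou's lemma gives the same conclusion.

### 3.2 What Remains Without Commutativity?

For all symmetric $A$ and $B$,

$$\nabla_X\big[(X^\top AX)e^{-X^\top BX}\big]=2e^{-X^\top BX}\big(AX-(X^\top AX)BX\big),$$

so the potential is still available. What is lost is the identity $h_1(w)=a(w)w_1$, on which Lemma 3 rests. We make no claim about the rate in that case.

## 4 Discussion

We close by comparing with the nearest convergence results.

- Chen et al. (2018) introduced the algorithm, the theorem and the rate (3). We know of no other proof of their theorem. As Li and Jordan (2021) point out, the continuous-time analysis does not directly yield a bound for the discrete iterates. Theorem 4 is such a bound. Like the original, it is asymptotic: we do not quantify how small $\epsilon$ must be.
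- Chou and Wang (2020) obtain nonasymptotic rates when $B^{(k)}=I$ and the samples are bounded and of rank one. They start from a random or warm point, and use two linearizations and martingale concentration. Their setting does not include noise in $B$, samples with only two moments, or a start at a saddle.
- Bhatia et al. (2018) and Li and Jordan (2021) give nonasymptotic guarantees without commutativity, but for different algorithms. The former use two time scales and bounded samples. The latter use a projected iteration and sub-Weibull tails, and inject noise for global convergence.

## Appendix A. Proofs for the Sample Complexity

We use the standard compactness argument behind Finsler's lemma. Let $u$ and $\psi\ge0$ be continuous on a compact set, with $u>0$ wherever $\psi=0$. Then, for some $c,M>0$,

$$u\ge c-M\psi\quad\text{on that set.}\tag{7}$$

Indeed, the open sets $\{u+j\psi>0\}$, $j=1,2,\dots$, increase and cover the compact set, so one of them contains it.

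### A.1 Proof of Lemma 1

We have $F(w)\le\beta_1\|w\|^2e^{-\|w\|^2}\le F^*$, and $F(w)=F^*$ only at $\pm e_1$. Also $F\to0$ at infinity. Hence the sets $\{F\ge t\}$ are compact for $t>0$, and they shrink to $\{\pm e_1\}$ as $t\uparrow F^*$.

*Part 1.* Differentiating gives $\partial_iF=2e^{-\|w\|^2}h_i/\mu_i$. So $D=2e^{-\|w\|^2}\sum_ih_i^2/\mu_i$.

*Part 2.* Let $w\in L$ satisfy $D(w)=0$. Then $q(w)=\beta_i$ whenever $w_i\ne0$. If $w_1\ne0$, this forces $w=\pm e_1$, and these points are not in $L$. So $w_1=0$. Since $w\ne0$, we get $q(w)\le\beta_2$, that is, $a(w)\ge\gamma$. Now apply (7) with $u=a-\frac34\gamma$ and $\psi=D$.

*Part 3.* Since $g_k$ is odd, we may assume that $e_1$ is the optimum nearest to $w$. The Jacobian of $h$ at $e_1$ is

$$-\mathrm{diag}\big(2\lambda_1,\ \mu_2(\beta_1-\beta_2),\ \dots,\ \mu_d(\beta_1-\beta_d)\big)\preceq-\rho I.$$

For small $b$, the point $w$ is therefore close enough to $e_1$ that

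$$\langle w-e_1,h(w)\rangle\le-\tfrac34\rho\|w-e_1\|^2,\qquad \mathbb E\|g_k(w)\|^2\le\tfrac32\phi.$$

Expanding $\mathbb E\|w-e_1+\eta g_k(w)\|^2$ gives the claim. ∎

### A.2 Proof of Lemma 2

The first two bounds in (5) follow from $\Delta_0=0$ and

$$F(W^{(k)})-F(W^{(j)})=\Delta_k-\Delta_j+\eta\sum_{j\le l<k}D_l,\qquad D_l\ge0.$$

With $j=0$, this identity also gives $\eta\sum_{l<k}D_l\le F^*$ for $k<\nu$. The term $\eta D_{\nu-1}$, if present, is bounded because $W^{(\nu-1)}\in K$. This proves the third bound.

The gradient and Hessian of $F$ are bounded on $\mathbb R^d$. On $\{k<\nu\}$, Taylor's formula and (4) give

$$|\mathbb E_k(\Delta_{k+1}-\Delta_k)|\le C\eta^2,\qquad \mathbb E_k(\Delta_{k+1}-\Delta_k)^2\le C\eta^2.$$

Since $|\Delta_k|\le b$ there, $\mathbb E_k\Delta_{k+1}^2\le\Delta_k^2+C\eta^2$. Summing yields $b^2\,\mathbb P(\nu\le N)\le\mathbb E\Delta_{N\wedge\nu}^2\le C\eta^2N$. ∎

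### A.3 Proof of Lemma 3

Put $\theta=\tau\wedge\nu$, $y_k=W_1^{(k)}/\sqrt\eta$, $a_k=a(W^{(k)})$ and $\sigma_k^2=\sigma^2(W^{(k)})$. Since $h_1(w)=a(w)w_1$, we have the exact recursion

$$y_{k+1}=(1+\eta a_k)\,y_k+\sqrt\eta\,\xi_k,\qquad \mathbb E_k\xi_k=0,\quad \mathbb E_k\xi_k^2=\sigma_k^2.\tag{8}$$

For $k<\theta$ we have $W^{(k)}\in L$. So $a_k$ and $\sigma_k^2$ are bounded, and

$$a_k\ge\tfrac34\gamma-MD_k.\tag{9}$$

Fix $R\ge1$, and let $\kappa=\min\{k:|y_k|\ge R\}$ and $m=\lceil R^4/\eta\rceil$. For small $\eta$ we have $m<n$, and then

$$\mathbb P(\theta>n)\le\mathbb P(\kappa\wedge\theta>m)+\mathbb P(\kappa\le m,\ \theta>n).$$

We bound each term by $C/R^2+o(1)$. Letting $\eta\to0$ and then $R\to\infty$ proves the lemma.

**Step 1: the noise lifts $|y_k|$ to $R$.** If $|y_0|\ge R$, the first term is zero. In case (i) this holds for all small $\eta$. So assume $|y_0|<R$ and that (ii) or (iii) holds. Let $\zeta=\kappa\wedge\theta\wedge m$. On $\{k<\zeta\}$, (8) and (9) give

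$$\mathbb E_ky_{k+1}^2\ge y_k^2+\eta\sigma_k^2-2MR^2\,\eta D_k.$$

By (4), $|y_\zeta|\le R+C\sqrt\eta\,\max_{k<m}\Gamma_k$. Moreover,

$$\mathbb E\max_{k<m}\Gamma_k^2\le\sqrt m+m\,\mathbb E\big[\Gamma_0^2;\ \Gamma_0^2>\sqrt m\big]=o(m),$$

so $\mathbb Ey_\zeta^2\le2R^2+o(1)$. Summing the drift inequality and using (5), we get

$$\mathbb E\,\eta\sum_{k<\zeta}\sigma_k^2\le CR^2+o(1).\tag{10}$$

To bound the left side from below, take $\psi(w)=\|w-\bar w\|^2$ in case (ii), and $\psi=D$ in case (iii). In either case, (7) gives $\sigma^2\ge c-C\psi$ on $L$. We also have

$$\mathbb E\,\eta\sum_{k<\zeta}\psi(W^{(k)})\le C+o(1).\tag{11}$$

In case (iii), this is (5). In case (ii), $h(\bar w)=0$ and $h$ is Lipschitz on $K$, so on $\{k<\nu\}$,

$$\mathbb E_k\psi(W^{(k+1)})\le(1+C\eta)\,\psi(W^{(k)})+C\eta^2.$$

Iterating gives $\mathbb E[\psi(W^{(k)});k<\nu]\le e^{C\eta m}\big(\psi(W^{(0)})+C\eta^2m\big)=o(1)$ for all $k\le m$, which implies (11).

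Combining (10) and (11) yields $\eta\,\mathbb E\zeta\le CR^2+o(1)$. Hence

$$\mathbb P(\kappa\wedge\theta>m)\le\mathbb E\zeta/m\le C/R^2+o(1).$$

**Step 2: the drift amplifies it.** For $\kappa\le k<\theta\wedge n$, let $\Pi_k=\prod_{l=\kappa}^k(1+\eta a_l)$. We have $\log(1+\eta a_l)\ge\eta a_l-C\eta^2$ and $\eta^2n\le1$. So (9) and (5) give

$$\Pi_k\ge c\,e^{\frac34\gamma\eta(k-\kappa)}.\tag{12}$$

Define

$$S=\sqrt\eta\sum_{\kappa\le k<\theta\wedge n}\frac{\xi_k}{\Pi_k}.$$

Both $\Pi_k$ and the event $\{\kappa\le k<\theta\}$ are determined before the $k$-th samples are drawn. The summands are therefore martingale differences, and

$$\mathbb ES^2\le C\eta\sum_{j\ge0}e^{-\frac32\gamma\eta j}\le C.$$

On $\{\kappa\le m,\ \theta>n\}$, dividing (8) by $\Pi_k$ and telescoping gives

$$y_\kappa+S=y_n/\Pi_{n-1}.$$

There $|y_n|\le C\eta^{-1/2}$, since $W^{(n)}\in L$. By (12) and the choice of $n$, the right side is $O(\eta^{1/4})$ for fixed $R$. As $|y_\kappa|\ge R$, this forces $|S|\ge R/2$. By Chebyshev's inequality, the event has probability at most $C/R^2$. ∎

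### A.4 Proof of Theorem 4

Let $N=\lfloor T/\eta\rfloor$, and take $n$ from Lemma 3. For $k\ge n$, put

$$v_k=\mathbb E\big[\mathrm{err}(W^{(k)});\ \tau\le n,\ k<\nu\big].$$

The event here is determined before step $k$, and it shrinks as $k$ grows. On it, (5) gives $F(W^{(k)})\ge F(W^{(\tau)})-2b\ge F^*-3b$. Part 3 of Lemma 1 therefore yields

$$v_{k+1}\le(1-\tfrac32\rho\eta)\,v_k+\tfrac32\phi\eta^2.\tag{13}$$

Since $v_n\le C$ and $\eta(N-n)\ge\rho^{-1}\log(1/\eta)-2\eta$, we obtain $v_N\le C\eta^{3/2}+\eta\phi/\rho$. By Lemmas 2 and 3 and Markov's inequality,

$$\mathbb P\big(\mathrm{err}(W^{(N)})>\epsilon\big)\le\mathbb P(\nu\le N)+\mathbb P(\tau\wedge\nu>n)+\frac{v_N}{\epsilon}\le\delta+o(1).$$

For the last assertion, note that $\rho\ge\mu_{\min}\mathsf{gap}/\chi$ and $\mu_1\le\chi\mu_{\max}$. So the step size in (6) corresponds to some $\delta\le1/4$, and

$$\frac1\gamma+\frac1\rho\le(1+\chi^2)\,\frac{\mu_{\max}/\mu_{\min}}{\mu_1\,\mathsf{gap}}\le 2\chi^2\,\frac{\mu_{\max}/\mu_{\min}}{\mu_1\,\mathsf{gap}}.$$

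The success probability is thus at least $3/4-o(1)$, which exceeds $5/8$ for small $\epsilon$. ∎

## Appendix B. Why the Initialization and the Constants Matter

These examples are not used in the proof. Take $d=2$, $A^{(k)}=\mathrm{diag}(\lambda_1,\lambda_2)$ and $B^{(k)}=\mathrm{diag}(s_k\mu_1,\mu_2)$, where the $s_k$ are i.i.d. and uniform on $\{0,2\}$. Assumption 1 holds with $\phi=\lambda_1^2$. Each step multiplies $W_1$ and $W_2$, respectively, by

$$f_1=1+\eta\mu_1(\beta_1-s_kq),\qquad f_2=1+\eta\mu_2(\beta_2-q).$$

**Conditions (i)–(iii) cannot all be dropped.** Let $\beta=(2,1)$ and $W^{(0)}=e_2$. The iterates never move.

**The condition $q(\bar w)>0$ cannot be dropped.** Let $\beta=(1,-1)$, $\mu=(\frac14,1)$ and $W^{(0)}=(1,2)$, so that $q=-3$. Whenever $q\le-3$, we have $1\le f_1\le f_2$, and $q$ does not increase. Hence $W_2\ge2$ forever.

**The constant in $T$ cannot be absolute.** Let $\beta=(2,1)$, $\mu_2=1$ and $W^{(0)}=(1,1)$. Take $\eta\asymp\epsilon$ and $T=c_0\mu_1^{-1}\log(1/\eta)$, as in (3). By Lemma 2, with probability tending to one, $F\ge F(W^{(0)})/2$ throughout the run. Then $q\le c_1$, where $c_1$ does not depend on $\mu_1$. So $f_2\ge1-c_1\eta$, and the final error is at least $\eta^{4c_0c_1/\mu_1}$. For $\mu_1>4c_0c_1$, this is much larger than $\epsilon$.

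**The constant in $\eta$ cannot be absolute.** Let $\beta=(2,1)$, $\mu_1=1$ and $W^{(0)}=e_1$. Take $\eta=c_0\epsilon\mu_2/4$ and $T\asymp\log(1/\eta)$, as in (3). Then $W_2\equiv0$. Before $\nu$, the iterate stays near $e_1$, and $u_k=W_1^{(k)}-1$ satisfies

$$u_{k+1}=(1-4\eta)u_k+2\eta(1-s_k)+\eta\,O(u_k^2)+\eta(1-s_k)\,O(|u_k|),$$

where the $O(\cdot)$ terms are functions of $u_k$.

The recursion (13), started at step $0$, gives $\mathbb E[u_k^2;k<\nu]=O(\eta)$. When we solve for $u_N$, the last two terms, stopped at $\nu$, therefore contribute $O(\eta)$ in mean. By Lindeberg's central limit theorem, $u_N/\sqrt\eta$ converges in law to a centered Gaussian $Z$ of variance $1/2$. The success probability tends to $\mathbb P\big(Z^2\le4/(c_0\mu_2)\big)$, which is below $5/8$ for large $\mu_2$.

## Appendix C. The Equilibria for General Rank

Chen et al. also classify the equilibria of

$$\mathcal L(X,Y)=-\mathrm{tr}(X^\top AX)+\langle Y,X^\top BX-I_r\rangle,\qquad X\in\mathbb R^{d\times r}.$$

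Theorem 4 does not use this classification, but it also has a short proof. Commutativity is not needed here.

Let $B\succ0$, and let the generalized eigenvalues $\beta_1\ge\dots\ge\beta_d$ satisfy $\beta_r>\beta_{r+1}$. An *eigenbasis* is a matrix $U=[u_1,\dots,u_d]$ with $U^\top BU=I$ and $U^\top AU=\mathrm{diag}(\beta_i)$. We take $H_X$ to be the Hessian of $X\mapsto\mathcal L(X,X^\top AX)$. We make explicit that $U$ may depend on $X$ when eigenvalues repeat, and that stability uses $\beta_r>0$.

**Proposition 5.** *The pair $(X,X^\top AX)$ is an equilibrium if and only if $X=U_{:,\mathcal I}\Psi$ for an eigenbasis $U$, a set $\mathcal I$ of $r$ indices, and an orthogonal $\Psi$.*

- *If $\mathcal I\ne\{1,\dots,r\}$, then $\lambda_{\min}(H_X)\le2(\beta_j-\beta_i)/\|u_i\|^2<0$, where $j=\max\mathcal I$ and $i=\min\mathcal I^c$.*
- *If $\mathcal I=\{1,\dots,r\}$ and $\beta_r>0$, then $H_X\succeq0$ has rank $dr-r(r-1)/2$. Its kernel is the tangent space to the orbit $\{X\Psi:\Psi\text{ orthogonal}\}$.*

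*Proof.* The equilibrium equations are $X^\top BX=I_r$ and $AX=BXY$, with $Y=X^\top AX$. Choose an orthogonal $\Psi$ such that $\Psi Y\Psi^\top$ is diagonal with nonincreasing entries. The columns of $X\Psi^\top$ are then $B$-orthonormal generalized eigenvectors, so they extend to an eigenbasis. The converse follows by substitution.

By orthogonal invariance, we may take $\Psi=I_r$. Perturb $X$ to $U_{:,\mathcal I}(I_r+P)+U_{:,\mathcal I^c}Q$, and write $\Lambda_{\mathcal I}=\mathrm{diag}(\beta_j)_{j\in\mathcal I}$. To second order,

$$\mathcal L(X,X^\top AX)=\mathrm{tr}\big(X^\top AX\,(X^\top BX-2I_r)\big)$$

equals

$$-\mathrm{tr}\,\Lambda_{\mathcal I}+\mathrm{tr}\big(\Lambda_{\mathcal I}(P+P^\top)^2\big)+\sum_{i\notin\mathcal I,\ j\in\mathcal I}(\beta_j-\beta_i)\,Q_{ij}^2.$$

Taking $P=0$ and a single nonzero entry $Q_{ij}$ gives the first claim. In the second case the quadratic part is nonnegative, and it vanishes exactly when $Q=0$ and $P$ is skew-symmetric. ∎
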